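# Conformal prediction under smooth covariate shift: the sharp limit of distribution-free robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP), due to Hore and Barber, loses at most $\epsilon L$ in coverage under any covariate shift with an $L$-Lipschitz likelihood ratio, whatever the data distribution. With $n$ i.i.d. observations and features in $[0,1]^d$, it can do so with informative sets when $\epsilon\gg n^{-1/d}$. We determine how small $\epsilon$ can be for an arbitrary method. The coverage bound must hold for all distributions. The sets must be asymptotically no larger than the oracle sets on a $\beta$-Hölder class of distributions with feature density bounded below.

For every $d$, every $\beta$, and every Hölder smoothness of the shift, we find an explicit rate $r_n$ such that these requirements are compatible if and only if $\epsilon_n/r_n\to\infty$. For Lipschitz shifts and $\beta\ge1/2$, the rate is $n^{-3/2}$ when $d=1$, $\sqrt{\log n}/n$ when $d=2$, and $n^{-2/d}$ when $d\ge3$. No deterministic choice of kernel lets RLCP reach these rates. As $\beta\to0$, the optimal exponent for Lipschitz shifts passes through infinitely many regimes and tends to RLCP's exponent $1/d$.

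***Keywords:*** conformal prediction, covariate shift, distribution-free inference, lower bounds, moment matching

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn i.i.d. from an unknown distribution $P=P_X\times P_{Y|X}$, and are used to build a prediction set $\hat C_n(X_{n+1})$ for a new response $Y_{n+1}$. Conformal prediction guarantees coverage with probability $1-\alpha$ if the test point also comes from $P$. In many applications the test features come from a different population. We write $\mathbb P_g$ for probability when the test feature has distribution proportional to $g(x)\,dP_X(x)$, while $P_{Y|X}$ and the training distribution stay the same.

**Coverage under smooth shifts.** A known $g$ can be handled by reweighting (Tibshirani et al., 2019). Coverage under every $g$ amounts to test-conditional coverage, which admits only trivial solutions for continuous features (Vovk, 2012; Lei and Wasserman, 2014). An intermediate goal is to let the loss of coverage depend on the Lipschitz constant $L_g$:

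$$
\mathbb P_g\{Y_{n+1}\in\hat C_n(X_{n+1})\}\ \ge\ 1-\alpha-\epsilon\cdot\frac{L_g}{\mathbb E_{P_X}[g(X)]}\qquad\text{for all $P$ and all } g\ge0. \tag{1}
$$

The number $\epsilon$ is the resolution of the guarantee. Shifts that vary on scales much larger than $\epsilon$ cost almost no coverage.

**The size of the prediction set.** Returning the whole response space satisfies (1) with $\epsilon=0$. We therefore also ask that the sets be asymptotically as small as the oracle's whenever $P$ happens to be smooth. Smoothness is never assumed for the coverage guarantee.

### 1.1 Background: localization and its resolution

Hore and Barber (2025) introduced RLCP, which calibrates on the training points near a randomly perturbed copy of $X_{n+1}$. By their Theorem 3, RLCP with a box kernel of bandwidth $h$ satisfies (1) with $\epsilon=h$. A ball of radius $h$ holds about $nh^d$ points, so the sets are informative when $h\gg n^{-1/d}$.

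One might expect $n^{-1/d}$ to be the limit for every method, since a typical smaller neighbourhood contains no data. However, a few small neighbourhoods contain two or more points. Pooling these clusters across the feature space can reveal whether coverage varies at that scale. The question is how much can be certified in this way, or in any other.

### 1.2 Our contributions

We answer this question for features in $[0,1]^d$, for shifts of any Hölder smoothness $\gamma>0$, and for the $\beta$-Hölder classes $\mathcal P_\beta$ defined in Section 2. The answer is the rate $r_n$ in (4).

- **(R1)** If $\epsilon_n/r_n\to\infty$, some method has resolution $\epsilon_n$ in finite samples for every $P$, and approaches the oracle uniformly on $\mathcal P_\beta$. The method uses the parameters of this class.
- **(R2)** Otherwise, no method has both properties. If $\epsilon_n/r_n\to0$, then on some distributions in $\mathcal P_\beta$ the sets are asymptotically as long as those of a rule that ignores the data.
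- **(R3)** On each fixed class $\mathcal P_\beta$, RLCP misses the optimal resolution by a power of $n$, for any deterministic choice of kernels. For Lipschitz shifts, its exponent $1/d$ is nevertheless optimal among methods that approach the oracle on all of these classes at once.

**Organization of the paper.** Section 2 states the problem, defines $r_n$, and examines RLCP. Section 3 constructs our method, and Section 4 presents the upper and lower bounds. Section 5 discusses limitations and related work. The Appendix contains the remaining proofs.

## 2 Robustness and efficiency

Fix $\alpha\in(0,1)$, and let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]$. We treat the response as its own conformity score. Any pretrained real-valued score can be mapped monotonically into $[0,1]$ and used in place of $Y$. A *method* is a sequence of jointly measurable rules taking the training data, a feature $x$, and an independent random seed to a set $\hat C_n(x)\subseteq\mathcal Y$. We write $|\cdot|$ for the Lebesgue measure of a set.

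For $\gamma>0$ and $k=\lceil\gamma\rceil-1$, the Hölder norm on $\mathcal X$ is

$$
\|g\|_{(\gamma)}=\max_{|a|\le k}\|\partial^ag\|_\infty+\max_{|a|=k}\ \sup_{x\ne x'}\frac{|\partial^ag(x)-\partial^ag(x')|}{\|x-x'\|_2^{\gamma-k}} .
$$

**Definition 1.** Given $\gamma$, the rule $\hat C_n$ is *$\epsilon$-robust* (at level $\alpha$) if, for training and test data drawn i.i.d. from any $P$, it has marginal coverage at least $1-\alpha$ and

$$
\mathbb E\Big[g(X_{n+1})\big(\mathbf 1\{Y_{n+1}\notin\hat C_n(X_{n+1})\}-\alpha\big)\Big]\le\epsilon\,\|g\|_{(\gamma)}\qquad\text{for all $\gamma$-Hölder } g\ge0. \tag{2}
$$

Dividing (2) by $\mathbb E_{P_X}[g(X)]$ gives a coverage bound under $\mathbb P_g$. For $\gamma=1$, the guarantee (1) implies $\epsilon$-robustness. Conversely, applying (2) to $g-\min g$ and using marginal coverage gives (1) with $(1+\sqrt d)\epsilon$ in place of $\epsilon$.

Next fix $K\ge2$. For $\beta>0$, let $\mathcal P_\beta$ consist of the distributions whose feature density $f$ and conditional distribution function $F$ satisfy

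$$
f\ge1/K,\qquad \|f(\cdot)F(y\mid\cdot)\|_{(\beta)}\le K\quad\text{for all }y\in[0,1].
$$

In particular $\|f\|_{(\beta)}\le K$, and $F(y\mid\cdot)$ is Hölder of order $\min(\beta,1)$, uniformly in $y$ and $P$. Let $q_P(p\mid x)$ be the conditional $p$-quantile. The oracle set is $[0,q_P(1-\alpha\mid x)]$.

**Definition 2.** A method is *efficient on $\mathcal P_\beta$* if, for every $\delta\in(0,\alpha)$,

$$
\inf_{P\in\mathcal P_\beta}\mathbb P\Big\{\hat C_n(X_{n+1})\subseteq\big[0,\,q_P(1-\alpha+\delta\mid X_{n+1})\big]\Big\}\to1 .
$$

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,\beta,\gamma,K,\alpha$. The phrase "for large $n$" never hides a dependence on $P$.

### 2.1 The optimal rate

Let $m_*$ be the largest integer $m\ge0$ with $4m\beta<d$. Define

$$
\kappa_m=\frac{2(m+1)(\gamma+2m\beta)}{(2m+1)d+4m\beta},\qquad \kappa=\min\Big\{\frac12+\frac\gamma d,\ \kappa_0,\dots,\kappa_{m_*}\Big\}, \tag{3}
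$$

and

$$
r_n=\begin{cases}n^{-\kappa}\sqrt{\log n}&\text{if }2\gamma=(2m_*+1)d\quad\text{(the critical case)},\\ n^{-\kappa}&\text{otherwise.}\end{cases} \tag{4}
$$

The identity

$$
\kappa_m-\Big(\frac12+\frac\gamma d\Big)=\frac{(d-4m\beta)\,(2\gamma-(2m+1)d)}{2d\,((2m+1)d+4m\beta)}
$$

shows that $\kappa=m_*+1$ in the critical case. For $m\le m_*$ we have $\kappa_m>(\gamma+2m\beta)/d$, and so $\gamma/d<\kappa\le\kappa_0=2\gamma/d$.

**Example: Lipschitz shifts.** If $\gamma=1$ and $\beta\ge1/2$, the rates are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| RLCP | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/d}$ |
| Optimal rate $r_n$ | $n^{-3/2}$ | $\sqrt{\log n}/n$ | $n^{-2/d}$ |

**Rough distributions.** As $\beta\to0$, each fixed $\kappa_m$ tends to $\frac{2m+2}{2m+1}\cdot\frac\gamma d$. Hence $\kappa\to\gamma/d$, and the minimizing index in (3) tends to infinity. For instance, take $d=4$ and $\gamma=1$. At $\beta=1,\ 1/5,\ 1/20$ the exponents are $1/2,\ 7/16,\ 6/17$, attained at $m=0,1,2$.

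### 2.2 Another look at RLCP: changing the kernel does not help

**Proposition 1 (The resolution of RLCP).**

(a) *With a box kernel whose bandwidth satisfies $h\to0$ and $nh^d\to\infty$, RLCP is efficient on every $\mathcal P_\beta$, and is $h$-robust for $\gamma=1$.*

(b) *Let RLCP be run with any deterministic sequence of kernels and nominal levels $\alpha_n\to\alpha$. If it is efficient on some $\mathcal P_\beta$ and $\epsilon_n$-robust, then $\liminf_n n^{\gamma/d}\epsilon_n>0$.*

Part (a) is essentially known, and its robustness claim is Hore and Barber's Theorem 3. Both parts are proved in Appendix A.5. Since $\kappa>\gamma/d$, part (b) shows that reaching $r_n$ requires a different method.

## 3 Audited conformal prediction

We fit a localized prediction set on half of the data and audit it on the other half. If the audit fails, we return $\mathcal Y$.

### 3.1 Coefficients at each scale

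Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $h_j=2^{-j}$. Let $\Pi_j$ be the orthogonal projection in $L^2(dx)$ onto functions that are polynomials of degree at most $\lceil\max(\beta,\gamma)\rceil$ on each cube. Its kernel $\Pi_j(x,x')$ is bounded by $Ch_j^{-d}$, and vanishes unless $x$ and $x'$ share a cube. For a finite signed measure $\mu$, set $\Pi_j\mu(x)=\int\Pi_j(x,x')\,d\mu(x')$.

We use the piecewise polynomial wavelets of Alpert (1993). Choose an orthonormal basis for the range of $\Pi_1-\Pi_0$, and copy it to every cube of $\mathcal Q_j$ without changing its height. This gives functions $\psi_a$, $a\in\mathcal I_j$, with a fixed number per cube. Each $\psi_a$ is supported on a cube $Q_a\in\mathcal Q_j$, is bounded by $C$, and is orthogonal to polynomials of the chosen degree. Moreover,

$$
\Pi_{j+1}\mu-\Pi_j\mu=\sum_{a\in\mathcal I_j}\theta_a(\mu)\psi_a,\qquad \theta_a(\mu)=h_j^{-d}\int\psi_a\,d\mu .
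$$

We identify a function $g$ with the measure $g\,dx$. For $s\in\{\beta,\gamma\}$, Taylor's theorem on each cube gives

$$
|g-\Pi_jg|\le Ch_j^s\|g\|_{(s)},\qquad|\theta_a(g)|\le Ch_j^s\|g\|_{(s)}\quad(a\in\mathcal I_j). \tag{5}
$$

### 3.2 Choosing a moment at each scale

At scale $h$, the audit estimates the average $2m$-th power of certain coefficients. Informally, for smooth $P$ this average is at most of order $h^{2m\beta}$, while the estimate has noise of order

$$
b_m(h)=h^{d/2}(nh^d)^{-m}.
$$

When $nh^d<1$, increasing $m$ lowers the first quantity and raises the second, so the best $m$ depends on $h$.

For $0\le m\le m_*$, set $e_m=2m\beta+(2m+1)d/2$ and $\bar h_m=n^{-(m+1)/e_m}$. Then

$$
\frac{b_{m+1}(h)}{h^{2m\beta}}=\Big(\frac{\bar h_m}{h}\Big)^{e_m},\qquad \bar h_m^{\gamma+2m\beta}=n^{-\kappa_m}. \tag{6}
$$

Put $\bar h_{m_*+1}=n^{-1/d}$. We have $n^{-2/d}=\bar h_0<\bar h_1<\dots<\bar h_{m_*+1}$, with consecutive ratios that are powers of $n$.

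Fix an integer $\bar m>m_*$ with $(2\bar m-1)d>2\gamma$ and $\gamma+2\bar m\beta\ge4d\kappa$. Let $j_0$ be the first level with $h_j\le n^{-1/(4d)}$, and $j_1$ the first with $h_j^\gamma\le r_n$. For large $n$ we have $j_0<j_1$, and $h_j>\bar h_0$ whenever $j<j_1$. For $j_0\le j<j_1$, define

$$
m_j=\begin{cases}m&\text{if }\bar h_{m-1}<h_j\le\bar h_m,\quad1\le m\le m_*+1,\\ \bar m&\text{if }h_j>n^{-1/d}.\end{cases}
$$

This sequence is nonincreasing in $j$.

**Lemma 1.** *With sums over $j_0\le j<j_1$,*

$$
\sum_jh_j^{\gamma+2m_j\beta}\le Cr_n,\qquad\sum_jh_j^{2\gamma}\,b_{m_j}(h_j)^2\le Cr_n^2 .
$$

The proof is in Appendix A.1.

### 3.3 The method

Let $\epsilon_n/r_n\to\infty$. We allow a level $\alpha_n\to\alpha$; the main case is $\alpha_n=\alpha$. Set

$$
\eta=\max\big\{(r_n/\epsilon_n)^{1/(2\bar m+1)},\ 1/\log n\big\},\qquad\tau=r_n/\eta,\qquad L=\lceil\log_2(1/r_n)\rceil,
$$

and note that $\eta\to0$.

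**Step 1: the pilot set.** Use the first $\lfloor n/2\rfloor$ points. For each $Q\in\mathcal Q_{j_0}$, let

$$
\hat F_Q(y)=\frac{\#\{i:X_i\in Q,\ Y_i\le y\}}{1+\#\{i:X_i\in Q\}} .
$$

Let $\hat q_Q$ be the least $y\in[0,1]$ with $\hat F_Q(y)\ge1-\alpha_n+5K\eta$, or $1$ if there is none. Define $C^0(x)=[0,\hat q_Q]$ for $x\in Q$. This is split conformal prediction within each cube, or equivalently RLCP with a partition kernel.

Conditional on the pilot, define

$$
Z=\mathbf 1\{Y\notin C^0(X)\}-\alpha_n,\qquad\sigma(E)=\mathbb E\big[Z\,\mathbf 1\{X\in E\}\big].
$$

Thus $\sigma$ is the signed measure of excess miscoverage. The next two steps use the remaining points, for which $Z_i$ is observed.

**Step 2: the coarse check.** Let $\hat u(x)$ and $\hat f(x)$ be the averages of $Z_i\Pi_{j_0}(x,X_i)$ and $\Pi_{j_0}(x,X_i)$, respectively. Require that $\hat u\le-2\eta$ and $|\hat f|\le2K$ everywhere.

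**Step 3: the fine check.** A *batch* consists of $2\bar m$ disjoint blocks of $N$ points. For $a\in\mathcal I_j$, let $\hat\theta_a^{(l)}(\sigma)$ be the average of $h_j^{-d}Z_i\psi_a(X_i)$ over block $l$. Define $\hat\theta_a^{(l)}(P_X)$ in the same way with $Z_i$ replaced by $1$. The statistic of the batch is

$$
T=\sum_{\mu\in\{\sigma,P_X\}}\ \sum_{j=j_0}^{j_1-1}h_j^{\gamma+d}\sum_{a\in\mathcal I_j}\ \prod_{l=1}^{2m_j}\hat\theta_a^{(l)}(\mu).
$$

For each $\ell=1,\dots,L$, form $\ell$ disjoint batches with $N=\lfloor n/(4\bar m\ell)\rfloor$, and require $T\le2^\ell\tau$ in all of them. Different values of $\ell$ reuse the same points.

**Output.** Return $\hat C_n=C^0$ if both checks pass, and $\hat C_n\equiv\mathcal Y$ otherwise. For $n$ below a fixed $n_0$, always return $\mathcal Y$.

## 4 Theoretical guarantees

### 4.1 The upper bound and two key properties

Condition on the pilot. Its worst-case deficit is

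$$
\mathsf D=\sup\Big\{\int g\,d\sigma:\ g\ge0,\ \|g\|_{(\gamma)}\le1\Big\}\in[0,1].
$$

Since the blocks are independent, the mean of $T$ is

$$
\Theta=\sum_{\mu\in\{\sigma,P_X\}}\ \sum_{j=j_0}^{j_1-1}h_j^{\gamma+d}\sum_{a\in\mathcal I_j}\theta_a(\mu)^{2m_j}.
$$

The coarse check is designed to verify that

$$
\Pi_{j_0}\sigma\le-\eta\quad\text{and}\quad|\Pi_{j_0}P_X|\le3K\quad\text{everywhere}. \tag{7}
$$

**Proposition 2 (Key properties of the audit).** *For large $n$, and for every $P$ and every pilot satisfying (7):*

(a) $\mathsf D\le C(\eta^{1-2\bar m}\Theta+r_n)$;

(b) $\operatorname{Var}(T)\le\Theta^2/32+C(n/N)^{4\bar m}r_n^2$ *for any block size $1\le N\le n$.*

Neither part assumes that $P$ is smooth or that $P_X$ has a density. Part (a) uses the sign of $g$: the margin $\eta$ absorbs small fluctuations in coverage, leaving only their higher powers. Part (b) is the reason for including $P_X$ in $T$. A feature distribution irregular enough to inflate the variance also inflates the mean. The proofs are in Appendix A.2.

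**Theorem 1 (Upper bound).** *Suppose that $\epsilon_n/r_n\to\infty$ and $\alpha_n\to\alpha$, with $\alpha_n\in(0,1)$. For a suitable $n_0$ not depending on $P$, the audited method is $\epsilon_n$-robust at level $\alpha_n$ for every $n$. Moreover, with probability tending to one uniformly over $P\in\mathcal P_\beta$,*

$$
[0,q_P(1-\alpha_n\mid x)]\subseteq\hat C_n(x)\subseteq[0,q_P(1-\alpha_n+6K\eta\mid x)]\qquad\text{for all }x. \tag{8}
$$

*In particular, the method is efficient on $\mathcal P_\beta$.*

*Proof.* On each cube of $\mathcal Q_{j_0}$, the errors $\hat u-\Pi_{j_0}\sigma$ and $\hat f-\Pi_{j_0}P_X$ are combinations of a fixed number of bounded functions. Their coefficients are centred averages of at least $n/2$ independent terms, each bounded by $Cn^{1/4}$. By Hoeffding's inequality and a union bound, for every $P$ and every pilot,

$$
\mathbb P\big\{\|\hat u-\Pi_{j_0}\sigma\|_\infty>\eta\ \text{ or }\ \|\hat f-\Pi_{j_0}P_X\|_\infty>\eta\big\}\le Cn^{1/4}e^{-c\sqrt n\,\eta^2}\le r_n \tag{9}
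$$

for large $n$.

*Robustness.* The output contains $C^0$, so it inherits marginal coverage from split conformal prediction. Given the pilot, the left side of (2) at level $\alpha_n$ is at most $\mathsf D\cdot\mathbb P\{\text{pass}\}\cdot\|g\|_{(\gamma)}$. We claim that, for large $n$,

$$
\mathsf D\cdot\mathbb P\{\text{pass}\}\le C\eta^{-2\bar m}r_n. \tag{10}
$$

This suffices, because the right side is at most $C\eta\epsilon_n$, which is eventually at most $\epsilon_n$.

If (7) fails, then (9) gives $\mathbb P\{\text{pass}\}\le r_n$, and (10) follows. Now assume (7). If $\Theta\ge2^{\ell+1}\tau$ for some $1\le\ell\le L$, then Proposition 2(b) and Chebyshev's inequality give, for each batch of round $\ell$,

$$
\mathbb P\{T\le2^\ell\tau\}\le\frac{4\operatorname{Var}(T)}{\Theta^2}\le\frac18+C\ell^{4\bar m}4^{-\ell}\eta^2\le\frac14 .
$$

The $\ell$ batches are independent, so $\mathbb P\{\text{pass}\}\le4^{-\ell}$. There are three cases.

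- If $\Theta<4\tau$, Proposition 2(a) gives (10) directly.
- If $2^{\ell+1}\tau\le\Theta<2^{\ell+2}\tau$ with $1\le\ell\le L$, it gives $\mathsf D\cdot\mathbb P\{\text{pass}\}\le C\eta^{1-2\bar m}\,2^\ell\tau\cdot4^{-\ell}$, which implies (10).
- If $\Theta\ge2^{L+2}\tau$, then $\mathsf D\cdot\mathbb P\{\text{pass}\}\le4^{-L}\le r_n$.

*Efficiency.* Let $P\in\mathcal P_\beta$. With probability tending to one, every cube of $\mathcal Q_{j_0}$ contains at least $cn^{3/4}$ pilot points. The Dvoretzky–Kiefer–Wolfowitz inequality and the Hölder continuity of $F$ then give, with probability tending to one,

$$
|\hat F_Q(y)-F(y\mid x)|\le Cn^{-c}\le K\eta\qquad\text{for all }Q,\ x\in Q,\ y\in[0,1].
$$

On this event $C^0$ satisfies (8), and $F(\hat q_Q\mid x)\ge1-\alpha_n+4K\eta$. It remains to show that the audit passes.

On each $Q\in\mathcal Q_{j_0}$, the measure $\sigma$ has density

$$
u(x)=(1-\alpha_n)f(x)-f(x)F(\hat q_Q\mid x)\le-4\eta .
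$$

This is the restriction to $Q$ of a function with $\beta$-Hölder norm at most $2K$. By (5), applied cube by cube, $\Pi_{j_0}\sigma\le-3\eta$ and $|\Pi_{j_0}P_X|\le K+\eta$ for large $n$. So by (9) the coarse check passes with probability at least $1-r_n$.

Also by (5), every level-$j$ coefficient in $\Theta$ is bounded by $Ch_j^\beta$. Lemma 1 gives $\Theta\le Cr_n$, and Proposition 2(b) gives $\mathbb E[T^2]\le C\ell^{4\bar m}r_n^2$ in round $\ell$. The fine check therefore fails with probability at most

$$
\sum_{\ell\ge1}\ell\cdot\frac{C\ell^{4\bar m}r_n^2}{4^\ell\tau^2}\le C\eta^2\to0.\qquad\blacksquare
$$

One may also take the union of the audited set with the RLCP set of Proposition 1(a). The union is still efficient. It keeps the guarantee of Theorem 1 together with every coverage lower bound enjoyed by RLCP.

### 4.2 The lower bound

Let $R$ be any distribution on $[0,1]$ with a density $p_R$ bounded away from zero. Let $\mathcal N_n(R)$ be the set of $P\in\mathcal P_\beta$ with uniform features and

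$$
\sup_x\,\mathrm d_{\mathrm{TV}}\big(P_{Y|X=x},R\big)\le n^{-\beta/d}.
$$

From here on, constants in the lower bounds may also depend on $R$.

**Theorem 2 (Lower bound).** *Consider any method that is $\epsilon_n$-robust for every $n$.*

(a) *If $\liminf_n\epsilon_n/r_n<\infty$, the method is not efficient on $\mathcal P_\beta$.*

(b) *If $\epsilon_n/r_n\to0$, then for every $R$ as above,*

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_n(R)}\mathbb E_P\,|\hat C_n(X_{n+1})|\ \ge\ 1-\alpha .
$$

Expected length $1-\alpha$ is attained by returning $\mathcal Y$ with probability $1-\alpha$ and $\varnothing$ otherwise. In contrast, the oracle length can be made arbitrarily small by concentrating $R$ near zero.

Together, Theorems 1 and 2(a) show that **an $\epsilon_n$-robust method that is efficient on $\mathcal P_\beta$ exists if and only if $\epsilon_n/r_n\to\infty$.**

#### 4.2.1 A closer look at the construction: proof of Theorem 2

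We hide a sparse collection of small cubes on which the response is uniform. A robust method must cover the response on these cubes without knowing where they are. We then make the data resemble data from $\mathcal P_\beta$.

Let $W=1/p_R-1$ and $B=\max\{1,\|W\|_\infty\}$. For $t:\mathcal X\to[-1/B,1]$, define $P_t$ by taking $X$ uniform and giving $Y\mid X=x$ the density $1+t(x)W(y)$ with respect to $R$. The response has law $R$ where $t=0$, and is uniform where $t=1$. Its distribution function is $F_R(y)+t(x)(y-F_R(y))$, so $P_t\in\mathcal P_\beta$ whenever $\|t\|_{(\beta)}\le1$.

Fix $\delta\in(0,1)$. Choose a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, and equal to $1$ on a set of volume at least $1-\delta$. Let $\varphi_Q$ be its copy on a cube $Q$ of side $h_Q$. There is a constant $C_\delta\ge1$ such that, for any family of disjoint dyadic cubes and $s\in\{\beta,\gamma\}$,

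$$
\Big\|\sum_Qz_Q\varphi_Q\Big\|_{(s)}\le C_\delta\qquad\text{whenever }|z_Q|\le h_Q^s. \tag{11}
$$

Indeed, each term has bounded norm, and at most two terms contribute at any pair of points.

Let $\mathcal J$ be a set of $J$ consecutive levels, all satisfying $nh_j^d\le\delta$. Call the cubes of its coarsest level *top cubes*. Given laws $(\nu_j)_{j\in\mathcal J}$ on $[-1/B,1]$, draw a random function $t$ as follows, independently in each top cube:

1. Choose $j\in\mathcal J$ uniformly, and divide the top cube into level-$j$ cubes.
2. On each resulting cube $Q$, set $t=\xi_Q\varphi_Q$, with the $\xi_Q$ drawn i.i.d. from $\nu_j$.

The associated *mixture* draws $t$ and then samples the data i.i.d. from $P_t$.

**Lemma 2 (Hidden cubes force long sets).** *Let $\rho_j=\nu_j(\{1\})>0$ and $\omega=J^{-1}\sum_{j\in\mathcal J}\rho_jh_j^\gamma$. If $\hat C_n$ is $\epsilon$-robust, then under the mixture,*

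$$
\mathbb E\,|\hat C_n(X_{n+1})|\ge1-\alpha-2\delta-C_\delta\,\epsilon/\omega .
$$

*Proof.* Call $Q$ *planted* if it occurs in the random partition and $\xi_Q=1$. A given $Q\in\mathcal Q_j$ is planted with probability $\rho_j/J$. Apply (2) to $P_t$ and $g=\sum_{Q\text{ planted}}h_Q^\gamma\varphi_Q$, and average over the construction. By (11),

$$
C_\delta\epsilon\ge\sum_{j\in\mathcal J}\frac{\rho_jh_j^\gamma}{J}\sum_{Q\in\mathcal Q_j}\int_Q\varphi_Q(x)\big(M_Q(x)-\alpha\big)\,dx, \tag{12}
$$

where $M_Q(x)$ is the miscoverage probability given that $X_{n+1}=x$ and $Q$ is planted.

Conditioning on $Q$ being planted changes the law of $t$ only on one top cube. The training features avoid that cube with probability at least $1-\delta$. So the conditioning changes the law of the training data by at most $\delta$ in total variation.

Write $v(x)=\mathbb E|\hat C_n(x)|$ under the mixture. Where $\varphi_Q(x)=1$, the test response is uniform, so $M_Q(x)\ge1-v(x)-\delta$. The rest of $Q$ has volume at most $\delta|Q|$, and there the integrand is at least $-\alpha\ge(1-\alpha-v(x))-1$. Each integral in (12) is therefore at least $\int_Q(1-\alpha-v(x)-2\delta)\,dx$. Summing gives

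$$
C_\delta\epsilon\ge\omega\Big(1-\alpha-2\delta-\int v(x)\,dx\Big).\qquad\blacksquare
$$

**Proposition 3 (The cubes can be hidden).** *There is an exponent $\vartheta>0$ with the following property. For every $\delta\in(0,1)$ and $A>0$, and all large $n$, there are two mixtures $\mathbb M_0,\mathbb M_1$ of the above form such that:*

(i) *under $\mathbb M_0$, we always have $P_t\in\mathcal N_n(R)$;*

(ii) *for $\mathbb M_1$, we have $\omega\ge c_\delta A^\vartheta r_n$;*

(iii) *for every $s>0$, and every event $E$ determined by the training data, $X_{n+1}$ and the seed,*

$$
|\mathbb M_1(E)-\mathbb M_0(E)|\le CA,\qquad\mathbb M_1(E)\le\frac{CA^2}{s}+\sqrt{e^s\,\mathbb M_0(E)} .
$$

*The constant $c_\delta>0$ does not depend on $A$, and $C$ depends on neither $A$ nor $\delta$.*

The proof is in Appendices A.3 and A.4. It matches $2m+1$ moments of $\xi_Q$, so that only clusters of at least $2m+2$ points can distinguish the mixtures.

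*Proof of Theorem 2.* For (b), combine Lemma 2 under $\mathbb M_1$ with the first bound in (iii):

$$
\sup_{P\in\mathcal N_n(R)}\mathbb E_P|\hat C_n(X_{n+1})|\ \ge\ \mathbb E_{\mathbb M_0}|\hat C_n(X_{n+1})|\ \ge\ 1-\alpha-2\delta-CA-\frac{C_\delta\,\epsilon_n}{c_\delta A^\vartheta r_n}.
$$

Let $n\to\infty$, and then let $A,\delta\to0$.

For (a), pass to a subsequence along which $\epsilon_n/r_n$ is bounded. Put $y_0=(1-\alpha)/2$, and choose $R$ with $R([0,y_0])>1-\alpha/2$. Taking $\delta$ small and then $A$ large, Lemma 2 gives

$$
\mathbb E_{\mathbb M_1}|\hat C_n(X_{n+1})|\ge\tfrac32y_0\qquad\text{for large }n. \tag{13}
$$

For large $n$, every $P\in\mathcal N_n(R)$ has $q_P(1-\alpha/2\mid x)\le y_0$ for all $x$. If the method were efficient, the event $E_n=\{\hat C_n(X_{n+1})\not\subseteq[0,y_0]\}$ would satisfy $\mathbb M_0(E_n)\to0$. The second bound in (iii) would then give $\mathbb M_1(E_n)\to0$, contradicting (13). $\blacksquare$

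### 4.3 Exact coverage and unknown smoothness

The same rate determines which Hölder balls of shifts allow coverage with no error term.

**Corollary 1 (Exact coverage).** *Let $\Lambda_n\ge2$. Consider the requirement that*

$$
\mathbb P_g\{Y_{n+1}\in\hat C_n(X_{n+1})\}\ge1-\alpha
$$

*for every $n$, every $P$, and every $g\ge0$ with $\mathbb E_{P_X}[g(X)]=1$ and $\|g\|_{(\gamma)}\le\Lambda_n$. Some method that is efficient on $\mathcal P_\beta$ meets this requirement if and only if $\Lambda_nr_n\to0$.*

*Proof.* If $\Lambda_nr_n\to0$, apply Theorem 1 with $\epsilon_n=\sqrt{r_n/\Lambda_n}$ and $\alpha_n=\alpha-\Lambda_n\epsilon_n$, returning $\mathcal Y$ for the finitely many $n$ with $\alpha_n\le0$.

Conversely, suppose the requirement holds. Taking $g\equiv1$ gives marginal coverage. For $g\ge0$ with $\|g\|_{(\gamma)}\le1$, the function $g+2/\Lambda_n$ has norm at most $2$ and mean at least $2/\Lambda_n$. After normalization it is an allowed shift, so the left side of (2) for $g$ is at most $2\alpha/\Lambda_n$. The method is thus $(2/\Lambda_n)$-robust, and Theorem 2(a) applies. $\blacksquare$

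**Corollary 2 (Optimality of RLCP's exponent over all smoothness levels).** *If an $\epsilon_n$-robust method is efficient on $\mathcal P_\beta$ for every $\beta>0$, then $\epsilon_n\ge n^{-\gamma/d-o(1)}$. For $\gamma=1$, RLCP attains this exponent.*

*Proof.* Apply Theorem 2(a) for each $\beta$, and recall that $\kappa\to\gamma/d$ as $\beta\to0$. For attainment, take $h=(\log n/n)^{1/d}$ in Proposition 1(a). $\blacksquare$

## 5 Discussion

The spacing $n^{-1/d}$ limits the resolution of RLCP, but other methods can do better once a smoothness class for efficiency has been specified. The gain comes from rare clusters of training points. As the class becomes rougher, larger clusters are needed to separate its own fluctuations from hidden undercoverage, and the gain shrinks.

The audited method is meant to establish the limit, and we have not optimized its constants or tested it empirically. It uses $\beta$ and $K$, relies on independence, and may return $\mathcal Y$ for distributions outside $\mathcal P_\beta$. Corollary 2 shows that some dependence on $\beta$ is unavoidable. Our results concern Hölder shifts, and make no claim to improve Hore and Barber's bound for indicator functions.

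### 5.1 Related work

**Coverage under a class of shifts.** The closest guarantees are Hore and Barber (2025, Theorem 3) and Gibbs et al. (2023, Section 3.2). The latter obtain a bound of the form (1) from quantile regression with a Lipschitz penalty. Neither paper determines the smallest resolution compatible with oracle-sized sets.

Min et al. (2026) and Conrad et al. (2026) bound the conditional coverage error of RLCP, and the latter also bound its length error. Their coverage bounds assume smoothness of $P$, whereas (2) holds for every $P$.

**Lower bounds.** Barber et al. (2021) study coverage conditional on classes of sets. Areces et al. (2024) give lower bounds for weighted coverage conditional on the sample. Isaev et al. (2026) give minimax bounds for calibration under a known shift. Our problem averages over the training sample and involves an unknown smooth shift.

**Sources of the techniques.** Lee and Barber (2021) showed that repeated feature values permit distribution-free inference for a regression function when the effective support size is below $n^2$. The same collision phenomenon underlies our exponent $\kappa_0$. The scale $n^{-2/d}$ is also known in Wasserstein goodness-of-fit testing; see Do Ba et al. (2011) and Chewi et al. (2024, Section 2.5.2).

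Moment matching and unbiased estimation of even powers are standard in functional estimation and tolerant testing (Lepski et al., 1999; Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). Using a preliminary test to choose between a small set and a safe one is familiar from adaptive confidence bands (Hoffmann and Nickl, 2011). What we add is the one-sided bound in Proposition 2(a), an audit with scale-dependent moments that is valid for arbitrary $P_X$, and the matching lower bound for prediction sets.

## Appendix A: Remaining proofs

### A.1 Proof of Lemma 1

We split the levels into the bands $(\bar h_{m-1},\bar h_m]$ and the band $h>n^{-1/d}$.

*The first sum.* This is geometric on each band. For $m\le m_*$, band $m$ contributes at most $Cn^{-\kappa_m}$ by (6). Band $m_*+1$ contributes at most

$$
Cn^{-(\gamma+2(m_*+1)\beta)/d}\le Cn^{-1/2-\gamma/d},
$$

because $4(m_*+1)\beta\ge d$. The last band contributes at most $Cn^{-(\gamma+2\bar m\beta)/(4d)}\le Cn^{-\kappa}$.

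*The second sum.* Write $v_m(h)=h^\gamma b_m(h)=n^{-m}h^{\gamma-(2m-1)d/2}$. At the endpoints of band $m$,

$$
v_m(\bar h_{m-1})=n^{-\kappa_{m-1}},\qquad v_m(\bar h_m)=\begin{cases}(n\bar h_m^d)\,n^{-\kappa_m},&m\le m_*,\\ n^{-1/2-\gamma/d},&m=m_*+1.\end{cases}
$$

All of these values are at most $n^{-\kappa}$. If $2\gamma\ne(2m-1)d$, the sum over the band is geometric and is at most $Cn^{-2\kappa}$.

If $2\gamma=(2m-1)d$, the band has $O(\log n)$ equal terms. For $m\le m_*$, the factor $n\bar h_m^d$ is a negative power of $n$ and absorbs the logarithm. For $m=m_*+1$ we are in the critical case, and the sum is at most $Cn^{-2\kappa}\log n=Cr_n^2$.

Finally, $v_{\bar m}$ is a decreasing power of $h$, with $v_{\bar m}(n^{-1/d})=n^{-1/2-\gamma/d}$. So the last band contributes at most $Cn^{-2\kappa}$. $\blacksquare$

### A.2 Proof of Proposition 2

**Part (a).** Let $g\ge0$ with $\|g\|_{(\gamma)}\le1$. We first show that, for $a\in\mathcal I_j$,

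$$
h_j^d\,|\theta_a(g)|\le C\int_{Q_a}\min\{g(x),h_j^\gamma\}\,dx. \tag{A.1}
$$

Write $h=h_j$, and let $\bar g$ be the average of $g$ on $Q_a$. By (5) and the boundedness of $\psi_a$, we have $|\theta_a(g)|\le C\min\{\bar g,h^\gamma\}$.

On $Q_a$, the function $g$ is within $Ch^\gamma$ of a polynomial of bounded degree. The supremum norm of such a polynomial on a cube is at most $C$ times its mean absolute value. Hence $\sup_{Q_a}g\le C(\bar g+h^\gamma)$, and for $x\in Q_a$,

$$
\min\{g(x),h^\gamma\}\ge\frac{g(x)h^\gamma}{g(x)+h^\gamma}\ge c\,\frac{g(x)h^\gamma}{\bar g+h^\gamma}.
$$

The average of the right side is at least $(c/2)\min\{\bar g,h^\gamma\}$. This proves (A.1).

By symmetry of the projection kernels,

$$
\int g\,d\sigma=\int(g-\Pi_{j_1}g)\,d\sigma+\int g\,\Pi_{j_0}\sigma\,dx+\sum_{j=j_0}^{j_1-1}\sum_{a\in\mathcal I_j}h_j^d\,\theta_a(g)\theta_a(\sigma). \tag{A.2}
$$

The first term is at most $Cr_n$ by (5), since $\sigma$ has total variation at most one. The second is at most $-\eta\int g\,dx$ by (7).

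For the third, put $z_j(x)=\min\{g(x)/h_j^\gamma,1\}$ and $p=2\bar m/(2\bar m-1)>1$. For $z\in[0,1]$, $\zeta\in(0,1]$ and $1\le m\le\bar m$, Young's inequality gives

$$
z|\theta|\le\zeta z^{2m/(2m-1)}+\zeta^{1-2m}\theta^{2m}\le\zeta z^p+\zeta^{1-2\bar m}\theta^{2m}.
$$

With (A.1), this bounds the third term of (A.2) by

$$
C\zeta\int\sum_jh_j^\gamma z_j(x)^p\,dx+C\zeta^{1-2\bar m}\Theta .
$$

The inner sum vanishes when $g(x)=0$. Otherwise it splits into two geometric series:

$$
\sum_jh_j^\gamma z_j(x)^p=\sum_{j:\,h_j^\gamma\le g(x)}h_j^\gamma+g(x)^p\sum_{j:\,h_j^\gamma>g(x)}h_j^{\gamma(1-p)}\le Cg(x).
$$

Choose $\zeta=c\eta$ with $c$ small enough that the resulting multiple of $\int g\,dx$ is cancelled by the second term of (A.2). What remains is at most $C(\eta^{1-2\bar m}\Theta+r_n)$.

**Part (b).** We first show that $\Theta$ controls the masses of the cubes. For $j_0\le j<j_1$ and $m=m_j$, we claim that

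$$
\sum_{Q\in\mathcal Q_j}h_j^d\Big(\frac{P_X(Q)}{h_j^d}\Big)^{2m}\le C\Big(1+\frac\Theta{r_n}\Big). \tag{A.3}
$$

Since $P_X(Q)=\int_Q\Pi_jP_X\,dx$, Jensen's inequality bounds the left side by $\|\Pi_jP_X\|_{L^{2m}}^{2m}$. For $j_0\le i<j$, let $\Delta_i=\Pi_{i+1}P_X-\Pi_iP_X$. Because $h_j^\gamma>r_n$,

$$
\|\Delta_i\|_{L^{2m_i}}^{2m_i}\le Ch_i^d\sum_{a\in\mathcal I_i}\theta_a(P_X)^{2m_i}\le\frac{C\Theta}{h_i^\gamma}\le C\,2^{-\gamma(j-i)}\frac\Theta{r_n}.
$$

As $m\le m_i\le\bar m$, it follows that

$$
\|\Delta_i\|_{L^{2m}}\le\|\Delta_i\|_{L^{2m_i}}\le C\,2^{-\gamma(j-i)/(2\bar m)}(1+\Theta/r_n)^{1/(2m)}.
$$

Summing over $i$ and using $|\Pi_{j_0}P_X|\le3K$ proves (A.3).

Now split $T$ into at most $2\bar m$ pieces, according to the measure $\mu$ and the value $m$ of $m_j$. Fix one piece $T'$, and note that $0\le\mathbb ET'\le\Theta$. Write $\theta_a=\theta_a(\mu)$ and $c_a=h_j^{\gamma+d}$ for $a\in\mathcal I_j$. Within one block, since $|Z|\le1$,

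$$
\mathbb E[\hat\theta_a\hat\theta_b]=\Big(1-\frac1N\Big)\theta_a\theta_b+\frac{G_{ab}}N,\qquad|G_{ab}|\le\frac{C\,P_X(Q_a\cap Q_b)}{|Q_a|\,|Q_b|}.
$$

By independence of the blocks, for any $\zeta>0$,

$$
\mathbb E[T'^2]\le\sum_{a,b}c_ac_b\Big(|\theta_a\theta_b|+\frac{|G_{ab}|}N\Big)^{2m}\le(1+\zeta)(\mathbb ET')^2+\frac{C_\zeta}{N^{2m}}\sum_{a,b}c_ac_bG_{ab}^{2m}.
$$

Only nested cubes contribute to the last sum, and a cube has one ancestor at each coarser level. With $i,j$ ranging over the levels of this piece,

$$
\begin{aligned}
\sum_{a,b}c_ac_bG_{ab}^{2m}&\le C\sum_{i\le j}h_i^{\gamma+d-2md}\,h_j^\gamma\sum_{Q\in\mathcal Q_j}h_j^d\Big(\frac{P_X(Q)}{h_j^d}\Big)^{2m}\\
&\le C\Big(1+\frac\Theta{r_n}\Big)\sum_ih_i^{2\gamma+d-2md}\\
&=C\Big(1+\frac\Theta{r_n}\Big)\,n^{2m}\sum_ih_i^{2\gamma}b_m(h_i)^2\ \le\ Cn^{2m}(r_n^2+r_n\Theta).
\end{aligned}
$$

Here we used (A.3) and then Lemma 1. Consequently,

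$$
\operatorname{Var}(T')\le\zeta\Theta^2+C_\zeta(n/N)^{2\bar m}(r_n^2+r_n\Theta)\le2\zeta\Theta^2+C'_\zeta(n/N)^{4\bar m}r_n^2 .
$$

Finally, $\operatorname{Var}(T)\le(2\bar m)^2\max_{T'}\operatorname{Var}(T')$. Taking $\zeta=1/(256\bar m^2)$ completes the proof. $\blacksquare$

### A.3 Matching moments

**Lemma 3.** *Fix an integer $m\ge0$ and $B\ge1$, and let $q=2m+2$. There are $c,C>0$, depending only on $m$ and $B$, with the following property. If $0<a\le1/(2B)$ and $0<\rho\le ca^{2m}$, there exist probability measures $\nu_0$ on $[-a,a]$ and $\nu_1$ on $[-1/B,1]$ such that $\nu_1(\{1\})=\rho$ and, for every polynomial $\Phi$,*

$$
\Big|\int\Phi\,d\nu_1-\int\Phi\,d\nu_0\Big|\le C\rho\,\sup_{[-1,1]}\frac{|\Phi^{(q)}|}{q!}.
$$

*Proof.* Take the $2m+1$ inner nodes $ai/(m+1)$, for $i=-m,\dots,m$, and the two outer nodes $-1/B$ and $1$. Give node $z$ the weight $w_z=\prod_{z'\ne z}(z-z')^{-1}$. The sum $\sum_zw_z\Phi(z)$ is a divided difference of order $q$, so it equals $\Phi^{(q)}(\xi)/q!$ for some $\xi\in[-1,1]$. In particular, the weights sum to zero.

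Both outer weights are positive because $q$ is even, and $w_1\ge2^{-q}$. Each inner weight has absolute value at most $Ca^{-2m}$. Let $\nu_0$ be uniform on the inner nodes, and set

$$
\nu_1(\{z\})=\nu_0(\{z\})+\rho\,w_z/w_1 .
$$

If $c$ is small enough, these masses are nonnegative, and all the claims follow. $\blacksquare$

### A.4 Proof of Proposition 3

For an integer $m\ge0$ and a set of levels $\mathcal J$ to be chosen, put

$$
a_j=h_j^\beta/C_\delta,\qquad\rho_j=A\sqrt J\,b_{m+1}(h_j).
$$

For large $n$, Lemma 3 applies to $(a_j,\rho_j)$ provided that

$$
nh_j^d\le\delta\quad\text{and}\quad A\sqrt J\,b_{m+1}(h_j)\le c'_\delta\,h_j^{2m\beta}\qquad\text{for all }j\in\mathcal J, \tag{A.4}
$$

where $c'_\delta=cC_\delta^{-2m}$. It supplies laws $\nu_{0,j}$ and $\nu_{1,j}$, which define $\mathbb M_0$ and $\mathbb M_1$.

**Proof of (i).** Under $\mathbb M_0$, (11) gives $\|t\|_{(\beta)}\le1$. Also $|t|\le\max_jh_j^\beta\le n^{-\beta/d}$. Hence $P_t\in\mathcal N_n(R)$.

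**Choice of $m$ and $\mathcal J$, and proof of (ii).** There are three cases.

*Case 1: noncritical, with $\kappa=\kappa_m$ for some $m\le m_*$.* Use this $m$ and a single level. Its side $h$ is the smallest dyadic number that is at least $(A/c'_\delta)^{1/e_m}\bar h_m$. Then $nh^d\to0$, and (6) gives

$$
2^{-e_m}c'_\delta h^{2m\beta}\le\rho\le c'_\delta h^{2m\beta}.
$$

So (A.4) holds, and $\omega=\rho h^\gamma\ge c_\delta A^{(\gamma+2m\beta)/e_m}\,n^{-\kappa_m}$.

*Case 2: noncritical, with $\kappa=1/2+\gamma/d$.* Take $m=m_*+2$, so that $4m\beta>d$. Use the single level with the largest side satisfying $nh^d\le\delta$. Up to constants depending on $\delta$, we have $h\asymp n^{-1/d}$ and $b_{m+1}(h)\asymp n^{-1/2}=o(h^{2m\beta})$. So (A.4) holds for large $n$, and $\omega\ge c_\delta A\,n^{-1/2-\gamma/d}$.

*Case 3: critical.* Take $m=m_*$. For a sufficiently small fixed $\iota>0$, use all levels with

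$$
n^\iota\,\bar h_m\le h_j\le n^{-1/d-\iota}.
$$

Then $J\asymp\log n$. By (6), $b_{m+1}(h_j)/h_j^{2m\beta}\le n^{-\iota e_m}$, so (A.4) holds for large $n$. Since $2\gamma=(2m+1)d$, we have $h^\gamma b_{m+1}(h)=n^{-(m+1)}$ for every $h$. Hence $\omega=A\sqrt J\,n^{-(m+1)}\ge cAr_n$.

**Proof of (iii).** Condition on all the features and the seed. These are independent of $t$ and have the same law under both mixtures. The training responses in different top cubes are then independent.

Consider a top cube $Q$ containing $k$ training points. Under $\mathbb M_i$, for $i=0,1$, their responses have the following density with respect to $R^{\otimes k}$:

$$
\mathcal L_i=\frac1J\sum_{j\in\mathcal J}\ \prod_{Q'\in\mathcal Q_j,\ Q'\subseteq Q}\int\Phi_{Q'}\,d\nu_{i,j},\qquad\Phi_{Q'}(z)=\prod_{l:\,X_l\in Q'}\big(1+z\,\varphi_{Q'}(X_l)W(Y_l)\big).
$$

Since $a_jB\le1/2$, we have $\mathcal L_0\ge2^{-k}$.

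Let $q=2m+2$, and suppose that $Q'$ contains $k'$ points. On $[-1,1]$ we have $|\Phi_{Q'}|\le(1+B)^{k'}$. The derivative $\Phi_{Q'}^{(q)}$ vanishes if $k'<q$, and otherwise

$$
\frac{|\Phi_{Q'}^{(q)}|}{q!}\le\binom{k'}qB^q(1+B)^{k'-q}\le(1+2B)^{k'}.
$$

Let $I_j$ be the indicator that some level-$j$ subcube of $Q$ contains at least $q$ training points. Telescoping the products over the at most $k$ occupied subcubes, and applying Lemma 3, gives

$$
|\mathcal L_1-\mathcal L_0|\le Ck(1+2B)^k\cdot\frac1J\sum_j\rho_jI_j .
$$

The $\rho_j$ grow geometrically, with ratio $2^{(2m+1)d/2}$. Therefore $(\sum_j\rho_jI_j)^2\le C\sum_j\rho_j^2I_j$. For a constant $C_0$, the conditional chi-squared divergence in $Q$ thus satisfies

$$
\chi_Q^2=\int\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\,dR^{\otimes k}\le\frac{C_0^k}{J^2}\sum_j\rho_j^2I_j .
$$

We now average over the features. Take a union bound over the subcube and the $q$ points lying in it. Since $n|Q|\le1$,

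$$
\mathbb E[C_0^kI_j]\le\frac{|Q|}{h_j^d}\binom nq(C_0h_j^d)^q(1+C_0|Q|)^n\le C|Q|\,h_j^{-d}(nh_j^d)^q=\frac{C|Q|}{b_{m+1}(h_j)^2}.
$$

Let $S=\sum_Q\chi_Q^2$, summed over the top cubes. Then

$$
\mathbb ES\le\frac C{J^2}\sum_{j\in\mathcal J}\frac{\rho_j^2}{b_{m+1}(h_j)^2}=CA^2 .
$$

By conditional independence, the conditional chi-squared divergence of the whole training sample is $\prod_Q(1+\chi_Q^2)-1\le e^S-1$. The conditional total variation distance is at most $\sqrt{\min\{1,e^S-1\}}\le\sqrt{2S}$. Taking expectations gives the first bound in (iii).

For the second, on $\{S\le s\}$ the Cauchy–Schwarz inequality bounds the conditional $\mathbb M_1$-probability of $E$ by the square root of $e^s$ times its conditional $\mathbb M_0$-probability. Averaging with Jensen's inequality, and using $\mathbb P\{S>s\}\le CA^2/s$, completes the proof. $\blacksquare$

### A.5 Proof of Proposition 1

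Given a kernel $H$ such that each $H(x,\cdot)$ is a probability density, RLCP draws $\tilde X\sim H(X_{n+1},\cdot)$ and sets

$$
w_i=\frac{H(X_i,\tilde X)}{\sum_{l=1}^{n+1}H(X_l,\tilde X)} .
$$

At nominal level $\alpha_n$ it returns $[0,\hat q]$. Here $\hat q$ is the least $y\in[0,1]$ with $\sum_{i\le n}w_i\mathbf 1\{Y_i\le y\}\ge1-\alpha_n$, or $1$ if there is none. For the box kernel we regard the features as points of $\mathbb R^d$, so $\tilde X$ may lie outside the cube.

**Part (a).** Robustness follows from (1) with $\epsilon=h$. For efficiency, let $P\in\mathcal P_\beta$. With probability tending to one, $X_{n+1}$ is at distance at least $2h$ from the boundary. The ball of radius $h$ around $\tilde X$ then has mass at least $ch^d$, so the number of training points in it tends to infinity in probability.

Given $X_{n+1}$, $\tilde X$ and this number, their responses are i.i.d. Their distribution function is uniformly within $Ch^{\min(\beta,1)}$ of $F(\cdot\mid X_{n+1})$. Hoeffding's inequality gives $\hat q\le q_P(1-\alpha+\delta\mid X_{n+1})$ with probability tending to one, uniformly in $P$.

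**Part (b).** Let $y_0=(1-\alpha)/2$. The RLCP set lies in $[0,y_0]$ exactly when

$$
V:=w_{n+1}+\sum_{i\le n}w_i\mathbf 1\{Y_i>y_0\}\le\alpha_n .
$$

The weights have the same law under all distributions with uniform features. We first show that, under this law,

$$
\mathbb P\{w_{n+1}>\alpha/2\}\to0. \tag{A.5}
$$

Choose $p\in(0,\alpha)$ with $\alpha':=\alpha/2+(1-\alpha/2)p>\alpha$. Let $X$ be uniform, and let $Y$ be independent of $X$ with $\mathbb P\{Y>y_0\}=p$. This distribution belongs to $\mathcal P_\beta$, so efficiency gives $\mathbb P\{V>\alpha_n\}\to0$. Given weights with $w_{n+1}>\alpha/2$, the variable $V\in[0,1]$ has mean at least $\alpha'$. It therefore exceeds $\alpha_n$ with conditional probability at least $\alpha'-\alpha_n$. This proves (A.5).

Now use the mixture of Section 4.2.1 with the following choices. Take $R$ with $R((y_0,1])\le\delta$. Take the single level with the largest side satisfying $nh^d\le\delta$, and let $\nu$ be the Bernoulli$(\delta)$ law.

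Given the features and $\tilde X$, each event $\{Y_i>y_0\}$ has probability at most $2\delta$. By (A.5) and Markov's inequality, $\mathbb P\{V>\alpha_n\}\le4\delta/\alpha+o(1)$. Hence

$$
\mathbb E|\hat C_n(X_{n+1})|\le y_0+4\delta/\alpha+o(1).
$$

Comparing with Lemma 2, in which $\omega=\delta h^\gamma$, we obtain

$$
\frac{C_\delta\,\epsilon_n}{\delta h^\gamma}\ge y_0-2\delta-\frac{4\delta}\alpha-o(1).
$$

For a small fixed $\delta$, the right side has a positive limit. Since $h\ge\frac12(\delta/n)^{1/d}$, it follows that $\liminf_nn^{\gamma/d}\epsilon_n>0$. $\blacksquare$
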